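# One Telescoping Chain Proves the Convergence of Gradient Norm Aware Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient norm Aware Minimization (GAM) trains a model by penalizing the largest gradient norm near the current parameters. Zhang, Xu, Yu, Zou and Cui proved that its mean squared gradient over $T$ steps is at most $(C_1+C_2\log T)/\sqrt T$. Their proof splits the gradient in two and establishes a separate convergence result for each part. We give a direct proof by a single chain of comparisons. It shows that the expected squared gradient at step $t$ is a telescoping difference up to an error $O(1/\sqrt t)$. The argument needs no auxiliary proposition and uses a subset of the original hypotheses. It also yields the stronger conclusion $C_2=0$, with an explicit $C_1$, and this rate is tight.

## 1. Introduction

Many training methods for neural networks favor parameters around which the loss is flat. Sharpness-Aware Minimization (SAM) [3] measures flatness by the largest loss in a small ball. GAM, introduced by Zhang et al. [7], uses the largest gradient norm in that ball instead. Its update adds a possibly biased regularization term to a stochastic gradient, so its convergence requires proof.

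Theorem 4.4 of [7] supplies this guarantee. For a bounded smooth loss, with learning rate and perturbation radius both proportional to $1/\sqrt t$, it gives the rate $O(\log T/\sqrt T)$.

Our starting point is that this rate tolerates an error of order $1/\sqrt t$ in the $t$-th squared gradient. The regularization term, the length of a step and the increment of the inverse learning rate are all of that order. Hence all three can be discarded by the same rule, and what remains telescopes.

This paper provides:

- a self-contained proof of the GAM convergence theorem by one chain of comparisons and one summation;
- the bound $C/\sqrt T$, without the logarithm, from that same argument;
- an example showing that the order $1/\sqrt T$ cannot be improved.

## 2. Related Works

**Convergence of flatness-seeking optimizers.** The closest work is [7, Appendix B.4], which contains the only earlier proof of this theorem that we know. Zhuang et al. [8, Theorem 5.1] had obtained the rate $O(\log T/\sqrt T)$ for a variant of SAM under the same schedules. Khanh et al. [5] analyze SAM as an inexact gradient method, and we view GAM in the same way.

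**Stochastic gradient descent.** Telescoping the objective is the standard way to bound gradients in nonconvex stochastic gradient descent (SGD) [4]. Gradient errors and biases are treated in [1, 2]. Dividing by the learning rate before summing, and then using boundedness of the potential, is familiar from Zinkevich's regret analysis [9]. We borrow that idea.

Wang, Magnússon and Johansson [6, Theorem 3.5] already removed the logarithm for SGD on bounded objectives. Their theorem concerns unbiased gradients of bounded variance, learning rates at most the inverse smoothness constant, and an average weighted by inverse learning rates. The GAM theorem concerns biased updates, an arbitrary initial learning rate, and the uniform average of a regularized gradient.

## 3. Preliminaries

**Notations.** We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm. The empirical loss $\hat L$ is twice differentiable. The oracle loss, to which the flatness penalty is added, is $F=L^{\rm oracle}$. A function is *$\gamma$-Lipschitz smooth* if its gradient is $\gamma$-Lipschitz. Since GAM has no projection step, parameters range over $\mathbb R^d$. Any open convex domain containing the iterates and their perturbations would serve equally well.

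### 3.1. Gradient Norm Aware Minimization

The objective of [7] is $L^{\rm overall}=F+\alpha R^{(1)}_\rho$, where

$$
R^{(1)}_\rho(\theta)=\rho\sup_{\|\epsilon\|<\rho}\|\nabla\hat L(\theta+\epsilon)\|
$$

is the first-order flatness. Put

$$
v(\theta)=\nabla\|\nabla\hat L(\theta)\|=\nabla^2\hat L(\theta)\,\frac{\nabla\hat L(\theta)}{\|\nabla\hat L(\theta)\|}.
$$

If $\hat L$ is $\gamma_2$-Lipschitz smooth, its Hessian has operator norm at most $\gamma_2$, so $\|v\|\le\gamma_2$. This bound persists if the normalized gradient is replaced by any vector of norm at most one. In particular, it covers the convention $v=0$ at critical points, as well as the small constant added to the denominator in [7, Algorithm 1].

At step $t\ge1$, GAM forms a perturbed point $\theta_t^{\rm adv}$, which is $\theta_t+\rho_t v(\theta_t)/\|v(\theta_t)\|$ or a mini-batch estimate of it. Given noisy observations $\tilde g_t^{\rm loss}$ of $\nabla F$ and $g_t^{\rm norm}$ of $v$, it sets

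$$
\theta_{t+1}=\theta_t-\eta_t h_t,\qquad h_t=\tilde g_t^{\rm loss}(\theta_t)+\alpha\rho_t\,g_t^{\rm norm}(\theta_t^{\rm adv}).\tag{1}
$$

As in [7, Theorem 4.4 and its proof], the overall gradient at step $t$ means

$$
\nabla L^{\rm overall}(\theta_t):=\nabla F(\theta_t)+\alpha\rho_t\,v(\theta_t^{\rm adv}).\tag{2}
$$

Our argument does not use how the perturbed points are chosen. They may depend on the current mini-batch, and they may differ between (1) and (2).

## 4. Convergence of GAM

Section 4.1 states the theorem and its tightness. Section 4.2 compares the argument with the earlier one. Complete proofs are in Appendix A.

### 4.1. Convergence Analysis

**Theorem 4.1.** *Let $F$ be $\gamma_1$-Lipschitz smooth with $|F|\le M$, and let $\hat L$ be $\gamma_2$-Lipschitz smooth. Assume that at every step*

$$
\mathbb E\big[\tilde g_t^{\rm loss}(\theta_t)\mid\theta_t\big]=\nabla F(\theta_t),\qquad \|\tilde g_t^{\rm loss}\|\le\tilde G^{\rm loss},\qquad \|g_t^{\rm norm}\|\le G^{\rm norm}.
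$$

*Take $\eta_t=\eta_0/\sqrt t$ and $\rho_t=\rho_0/\sqrt t$, with any $\eta_0,\rho_0>0$. Then for every $T\ge1$,*

$$
\frac1T\sum_{t=1}^T\mathbb E\big\|\nabla L^{\rm overall}(\theta_t)\big\|^2\le\frac{3M/\eta_0+6bB+2\gamma_1\eta_0B^2}{\sqrt T},
$$

*where $b=|\alpha|\rho_0\max\{\gamma_2,G^{\rm norm}\}$ and $B=\tilde G^{\rm loss}+b$.*

**Remark.** This is Theorem 4.4 of [7] with $C_2=0$. That theorem also assumes bounded unbiased observations of $\nabla\hat L$, which we do not need. As in [7], the observation $g_t^{\rm norm}$ may be biased and may be correlated with $\tilde g_t^{\rm loss}$.

The dependence on $T$ is the best possible under these hypotheses.

**Proposition 4.2.** *There is an instance satisfying the hypotheses of Theorem 4.1 for which the average in that theorem is at least $1/(2\sqrt T)$ for every $T\ge1$.*

### 4.2. Comparison with the Earlier Proof

The proof in [7] separates the two terms of (2) by $\|x+y\|^2\le2\|x\|^2+2\|y\|^2$ and proves a proposition for each. The first proposition expands a descent inequality and estimates its cross term and second moment. It then sums with weights $\eta_t$, bounds a harmonic series, and converts the weighted sum to a uniform one. The second proposition sums the squared regularization terms, using a harmonic series again.

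Our proof is the chain (3) in Appendix A.1, whose errors take one line each. It keeps the two standard ingredients of an SGD analysis, namely a first-order expansion of $F$ and a telescoping sum. It dispenses with the splitting, both intermediate convergence statements, the harmonic series and the conversion of weights. That conversion replaces every $\eta_t$ by $\eta_T$, which is where the earlier proof loses the logarithm.

## 5. Discussions

The proof uses the regularization term in (2) only through its norm. It therefore also applies to the exact gradient of $R^{(1)}_{\rho_t}$, wherever that gradient exists. Indeed, $R^{(1)}_{\rho_t}$ is a supremum of $\rho_t\gamma_2$-Lipschitz functions, so its gradient obeys the same bound $\rho_t\gamma_2$.

This also shows a limit of the theorem. Any bounded vector in place of $g_t^{\rm norm}$ gives the same rate. The theorem says that a vanishing flatness penalty does not obstruct convergence. Showing that GAM selects flatter minima requires information about the direction of the penalty's gradient.

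## References

[1] A. Ajalloeian and S. U. Stich. On the convergence of SGD with biased gradients. arXiv:2008.00051, 2020.

[2] D. P. Bertsekas and J. N. Tsitsiklis. Gradient convergence in gradient methods with errors. *SIAM Journal on Optimization*, 10(3):627–642, 2000.

[3] P. Foret, A. Kleiner, H. Mobahi, and B. Neyshabur. Sharpness-aware minimization for efficiently improving generalization. In *ICLR*, 2021.

[4] S. Ghadimi and G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM Journal on Optimization*, 23(4):2341–2368, 2013.

[5] P. D. Khanh, H.-C. Luong, B. S. Mordukhovich, and D. B. Tran. Fundamental convergence analysis of sharpness-aware minimization. In *NeurIPS*, 2024. arXiv:2401.08060.

[6] X. Wang, S. Magnússon, and M. Johansson. On the convergence of step decay step-size for stochastic optimization. arXiv:2102.09393, 2021.

[7] X. Zhang, R. Xu, H. Yu, H. Zou, and P. Cui. Gradient norm aware minimization seeks first-order flatness and improves generalization. In *CVPR*, 2023. arXiv:2303.03108.

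[8] J. Zhuang, B. Gong, L. Yuan, Y. Cui, H. Adam, N. C. Dvornek, S. Tatikonda, J. S. Duncan, and T. Liu. Surrogate gap minimization improves sharpness-aware training. In *ICLR*, 2022. arXiv:2203.08065.

[9] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In *ICML*, 2003.

## A. Proofs

### A.1. Proof of Theorem 4.1

*Proof.* Fix $t$ and write $D=\nabla L^{\rm overall}(\theta_t)$, $g=\tilde g_t^{\rm loss}(\theta_t)$, $h=h_t$ and $p=\nabla F(\theta_t)=\mathbb E[g\mid\theta_t]$. Both $g$ and $p$ have norm at most $\tilde G^{\rm loss}$. By (1) and (2), both $h-g$ and $D-p$ have norm at most $b/\sqrt t$. So $D,g,h,p$ all have norm at most $B$.

The mean value theorem gives $F(\theta_t)-F(\theta_{t+1})=\eta_t\langle q,h\rangle$, where $q$ is the gradient of $F$ at a point between $\theta_t$ and $\theta_{t+1}$. By smoothness, $\|q-p\|\le\gamma_1\eta_0B/\sqrt t$. With $V_t=\sqrt{t-1}\;\mathbb E F(\theta_t)/\eta_0$, we have

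$$
\boxed{\;\mathbb E\|D\|^2\approx\mathbb E\|p\|^2=\mathbb E\langle p,g\rangle\approx\mathbb E\langle q,h\rangle=\frac{\mathbb E F(\theta_t)-\mathbb E F(\theta_{t+1})}{\eta_t}\approx V_t-V_{t+1},\;}\tag{3}
$$

where the errors at the three signs $\approx$ are bounded, in order, by

$$
\begin{aligned}
\mathbb E\,|\langle D-p,D+p\rangle|&\le 2bB/\sqrt t,\\
\mathbb E\,|\langle p,h-g\rangle+\langle q-p,h\rangle|&\le (bB+\gamma_1\eta_0B^2)/\sqrt t,\\
(\sqrt t-\sqrt{t-1})\,|\mathbb E F(\theta_t)|/\eta_0&\le (M/\eta_0)/\sqrt t.
\end{aligned}
$$

Sum (3) over $t\le T$. Since $V_1=0$, $|V_{T+1}|\le M\sqrt T/\eta_0$ and $\sum_{t\le T}t^{-1/2}\le2\sqrt T$, we get

$$
\sum_{t=1}^T\mathbb E\big\|\nabla L^{\rm overall}(\theta_t)\big\|^2\le\frac{M\sqrt T}{\eta_0}+2\sqrt T\Big(3bB+\gamma_1\eta_0B^2+\frac M{\eta_0}\Big).
$$

Dividing by $T$ proves the theorem. ∎

### A.2. Proof of Proposition 4.2

*Proof.* We use the standard noisy quadratic. Take $d=1$, $\alpha=0$, $g_t^{\rm norm}=0$ and $\eta_0=\rho_0=\theta_1=1$. Let $F=\hat L$ be a smooth, compactly supported function equal to $\theta^2/2$ on $[-1,1]$. Let $\tilde g_t^{\rm loss}=F'+\epsilon_t$, where the $\epsilon_t$ are independent uniform signs. All hypotheses of Theorem 4.1 hold.

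If $\theta_t\in[-1,1]$, then $\theta_{t+1}=(1-\eta_t)\theta_t-\eta_t\epsilon_t$ also lies in $[-1,1]$. Thus $\nabla L^{\rm overall}(\theta_t)=\theta_t$ for all $t$, and $m_t=\mathbb E\theta_t^2$ satisfies

$$
m_1=1,\qquad m_{t+1}=(1-\eta_t)^2m_t+\eta_t^2.
$$

If $m_t\ge\eta_t/2$, then $m_{t+1}\ge(\eta_t+\eta_t^3)/2\ge\eta_{t+1}/2$. By induction, $m_t\ge1/(2\sqrt t)\ge1/(2\sqrt T)$ for every $t\le T$. Averaging gives the claim. ∎
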